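# SEPARATION OF PARTITION INEQUALITIES WITH A STRICTLY CONCAVE RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition inequalities $x(\delta(P))\ge\phi(|P|)$ can be separated in polynomial time when $\phi$ is affine, and hence when it is convex. We study a fixed, efficiently computable, strictly concave $\phi$ with $\phi(1)=0$ and limiting slope $a$. Separation is polynomial if $\phi(2)>2a$ and NP-hard if $\phi(2)<2a$. If $\phi(2)=2a$, it is governed by an explicit function $\Psi$ of the number $n$ of nodes. Under a growth condition on $\phi$ we give a randomized $2^{O(\Psi(n))}$ algorithm. When $\Psi(n)/\log n\to\infty$, the randomized Exponential Time Hypothesis excludes time $2^{o(\Psi(n))}$. For example, if $\phi(p)=p-1+H_{p-1}$, with $H_s$ the harmonic numbers, then $n^{O(\log\log n)}$ time suffices, and under that hypothesis the order of the exponent is optimal.

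*Key words.* Partition inequalities, separation problem, $k$-cuts, random contraction, isoperimetric inequalities.

## 1. Introduction

Consider a graph $G=(V,E)$ on $n$ nodes and a rational vector $x\ge0$ indexed by its edges. For a partition $P$ of $V$, let $|P|$ be its number of parts and $x(\delta(P))$ the total weight of the edges joining different parts. Fix a function $\phi$ on the positive integers with $\phi(1)=0$. We assume throughout that $\phi(p)$ is rational and computable in time polynomial in $p$. We call $P$ *violated* if it does not satisfy

$$x(\delta(P))\ge\phi(|P|).\tag{1.1}$$

The *separation problem* asks for a violated partition, or for the answer that none exists.

Baïou, Barahona and Mahjoub (2000) solved this problem when $\phi(p)=ap+b$ for $p\ge2$. With $a=1$ they distinguish two cases. The case $b\le-1$ goes back to Cunningham (1985) and Barahona (1992), while $b>-1$ required a new algorithm. Once the value $\phi(1)=0$ is included, $\phi$ is convex in the first case and concave in the second. The convex case extends at once, since on $\{2,\dots,n\}$ a convex function is a maximum of at most $n$ affine ones. We ask how far the concave case extends. In Cunningham's language of network attack, the attacker now has diminishing returns in the number of components created.

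The system (1.1) says that for every $p$ a minimum $p$-cut weighs at least $\phi(p)$. Minimum $p$-cuts can be found in polynomial time for fixed $p$, and the problem is NP-hard in general (Goldschmidt and Hochbaum 1994). The fastest algorithms for weighted graphs take time $n^{\Theta(p)}$; see Gupta et al. (2022) and Vaughn (2026). The Lagrangian method of Barahona (2000) gives the lower convex envelope of the $p$-cut values, which does not decide a comparison with a concave function. Grötschel, Monma and Stoer (1992) proved NP-hardness for partition inequalities whose right-hand side depends on node types given in the input. We know of no earlier study of strictly concave functions of $p$.

Suppose that the differences $\phi(p+1)-\phi(p)$ are strictly decreasing, and let $a\ge-\infty$ be their limit. By ETH we mean the Exponential Time Hypothesis for bounded-error randomized algorithms. We use only its consequence that the stable set problem on $N$ nodes has no such algorithm with running time $2^{o(N)}$ (Impagliazzo, Paturi and Zane 2001). Running times omit a factor polynomial in the input length, and logarithms are to base 2.

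**Theorem 1.2.** *Let $\phi$ be strictly concave. If $\phi(2)>2a$, the separation problem is solvable in polynomial time. If $\phi(2)<2a$, it is NP-hard, and under ETH it has no $2^{o(n)}$ algorithm.*

Our main result concerns the boundary $\phi(2)=2a$. Here $a>0$, because $\phi(2)>a$, so we may scale to $a=1$. Define

$$g(s)=\phi(s+1)-s,\qquad L(n)=\sum_{j=0}^{\lfloor\log n\rfloor}\frac1{g(2^j)},\qquad \Psi(n)=g(n)L(n).\tag{1.3}$$

The algorithm needs the following growth condition:

$$\text{for some integer } c\ge2,\qquad g(cs)\le \tfrac c2\,g(s)\quad\text{for all } s\ge1.\tag{1.4}$$

**Theorem 1.5.** *Let $\phi$ be strictly concave, with $a=1$ and $\phi(2)=2$.*

(a) *If (1.4) holds, there is a randomized $2^{O(\Psi(n))}$ algorithm that outputs only violated partitions, and finds one with probability at least $1/2$ if one exists.*

(b) *If $\Psi(n)=O(\log n)$, then (1.4) holds, and this algorithm is polynomial.*

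(c) *If $\Psi(n)/\log n\to\infty$, then under ETH there is no $2^{o(\Psi(n))}$ algorithm.*

All the growth rates below satisfy (1.4). The upper bounds are randomized and the lower bounds assume ETH.

| Order of $g(s)$ | Complexity of separation |
|---|---|
| $(\log s)^\alpha$, $0\le\alpha<1$ | polynomial |
| $\log s$ | $n^{\Theta(\log\log n)}$ |
| $(\log s)^\alpha$, $\alpha>1$ | $2^{\Theta((\log n)^\alpha)}$ |
| $s^\alpha$, $0<\alpha<1$ | $2^{\Theta(n^\alpha)}$ |

For a single family that meets all three cases, take a rational $\alpha>0$ and

$$\phi(p)=p-1+\alpha\Big(1+\frac12+\dots+\frac1{p-1}\Big).$$

Separation is polynomial for $\alpha>1$ and NP-hard for $\alpha<1$. For $\alpha=1$ it is neither, unless ETH fails.

We use random contraction, and count cuts through their survival probability, as in Karger and Stein (1996). We also use a variant that always contracts an edge leaving a smallest cluster. This comes from recent work on percolation: Hartarsky, Severo and Teixeira (2026) use it with weights, and credit it to their reference [Cut26a]. Neither that procedure nor its use for counting cuts is new here. Our contributions are the reduction of the partition problem to cuts that this procedure can sample, and the matching lower bound.

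Section 2 treats $\phi(2)>2a$. Sections 3–6 develop the algorithm for the boundary case. Section 7 proves both lower bounds with one construction, and §8 gives some consequences.

## 2. The case $\phi(2)>2a$

For $B\subseteq V$, let $\delta(B)$ be the set of edges with exactly one end in $B$, and let $d(B)=x(\delta(B))$. Let $E(B)$ be the set of edges with both ends in $B$.

If (1.1) holds for all partitions with two parts, then for $|P|\ge2$,

$$x(\delta(P))=\frac12\sum_{S\in P}d(S)\ge\frac{\phi(2)}2|P|.\tag{2.1}$$

Since $\phi(p)/p\to a<\phi(2)/2$, this implies (1.1) once $|P|$ exceeds a constant $p_0$. So it suffices to compute minimum $p$-cuts for $p\le p_0$. This proves the first part of Theorem 1.2.

## 3. The case $\phi(2)=2a$

In §§3–6 we have $a=1$ and $\phi(2)=2$. Then $g$ is increasing and strictly concave, $g(0)=0$, $g(1)=1$, and $g(s)/s$ decreases to $0$. Also $\Psi$ is increasing and $\Psi(n)\ge1+\lfloor\log n\rfloor$. Constants may depend on $\phi$. Put

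$$\theta=(g(2)-1)/4\in(0,1/4),$$

and fix an integer $r_0\ge3$ with $g(r_0)/r_0\le\theta/4$.

We first test all partitions with at most $r_0$ parts, by computing minimum $p$-cuts. Assume from now on that none is violated. In particular every cut weighs at least 2.

Write $G/W$ for the graph obtained by shrinking $W$ to one node, and $G/P$ for the graph obtained by shrinking every part of $P$. Partitions of a shrunk graph are regarded as partitions of $V$.

**Lemma 3.1.** *Let $2\le|W|\le n-2$ and $d(W)<2+\theta$, and put $\bar W=V\setminus W$. If $G$ has a violated partition, then so does $G/W$ or $G/\bar W$.*

PROOF. Suppose that neither has one, and let $P$ be violated, with $p>r_0$ parts. Say that $i$ parts meet $W$, $j$ meet $\bar W$, and $k$ meet both. Then $i+j=p+k$. Also $i,j\ge2$, since otherwise $P$ is a partition of one of the shrunk graphs. Let $y=x(\delta(P)\cap\delta(W))$.

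Concavity gives $g(p-1)-g(p-2)\le g(p-1)/(p-1)\le\theta$, and

$$g(i)+g(j)\ge g(2)+g(p-2)\ge1+3\theta+g(p-1).$$

The traces of $P$ on $W$, together with $\bar W$, form a partition of $G/\bar W$. Its weight is at least $i+g(i)$. Adding the corresponding inequality for the other side, we get

$$x(\delta(P))\ge\phi(p)+k+2+3\theta-2d(W)+y.$$

If $k=0$, then $y=d(W)$ and the right-hand side exceeds $\phi(p)$. In any case it exceeds $\phi(p)+k-2+\theta+y$. Hence $k=1$ and $y<1-\theta$.

Merging all parts that meet $\bar W$ gives a partition of $G/\bar W$ with $i$ parts. Likewise we get a partition of $G/W$ with $j$ parts. Both multicuts lie in $\delta(P)$, and their common edges lie in $\delta(W)$. Therefore

$$x(\delta(P))+y\ge\phi(i)+\phi(j)\ge\phi(2)+\phi(p-1)\ge\phi(p)+1-\theta,$$

a contradiction. □

Such a set $W$ can be found by computing a minimum cut between every two disjoint pairs of nodes. The two shrunk graphs have at least three nodes each and $n+2$ nodes together, so repeated splitting ends with at most $n$ graphs. We may thus assume that

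$$d(W)\ge2+\theta\quad\text{whenever } 2\le|W|\le n-2.\tag{3.2}$$

This property is preserved by shrinking. For these sets it implies $d(W)\le3(d(W)-2)/\theta$.

Suppose that there is a violated partition, and let $r+1$ be the least number of parts in one. The algorithm tries every $r$ with $r_0\le r<n$, and we analyze the correct value. Put

$$\varepsilon=g(r)/r\le\theta/4,\qquad \xi(B)=\sum_{v\in B}(d(v)-2)\ge0.$$

Counting degrees gives

$$2x(E(B))+d(B)=2|B|+\xi(B).\tag{3.3}$$

So the partition into $V\setminus B$ and the singletons of $B$ weighs $|B|+(d(B)+\xi(B))/2$. By the choice of $r$,

$$d(B)+\xi(B)\ge2g(|B|)\quad\text{for }1\le|B|<r.\tag{3.4}$$

The same holds in every shrunk graph with more than $r$ nodes.

Call a nonempty set $B$ *dense* if $x(E(B))>(1+\varepsilon)(|B|-1)$. Call a graph *sparse* if it has no dense set. Finding a dense set is the separation problem for the forest polytope, which reduces to minimum cuts (Cunningham 1985; Baïou et al. 2000, §4). By deleting nodes one at a time we can find an inclusionwise minimal dense set.

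**Lemma 3.5.** *Let $P$ be a violated partition of $G$, or of a shrunk graph, that either has the fewest parts or maximizes $\phi(|P|)-x(\delta(P))$. Then $G/P$ is sparse. In any graph obtained by shrinking subsets of parts of $P$, every minimal dense set lies in one part.*

PROOF. Let $p=|P|\ge r+1$. Merging $k+1$ parts does not increase the violation. So the edges between them weigh at most

$$\phi(p)-\phi(p-k)\le\frac{k\,\phi(p)}{p-1}\le\frac{k\,\phi(r+1)}r=(1+\varepsilon)k.$$

Now let a minimal dense set $B$ meet $k\ge2$ parts. None of its $k$ pieces is dense, so $x(E(B))\le(1+\varepsilon)(|B|-k)+(1+\varepsilon)(k-1)$. This is a contradiction. □

## 4. Merging the smallest cluster

Suppose that some nonempty node sets of a weighted graph are declared *active*. We require that nonempty subsets of active sets be active, and that every active $B$ satisfy $|B|\le r$ and $d(B)\ge g(|B|)$.

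**Algorithm 1.**

*Step 0.* Make every node a cluster.

*Step 1.* If no cluster is active, or only one cluster is left, stop. Otherwise choose an active cluster $B$ with the fewest nodes.

*Step 2.* Pick $e\in\delta(B)$ with probability $x(e)/d(B)$. Merge $B$ with the cluster at the other end of $e$, and go to Step 1.

This is the procedure credited in §1, with a different stopping rule. We prove the estimate in the form that we need.

**Lemma 4.1.** *Let $Y$ be a node set. Suppose that*

$$x(\delta(B)\cap\delta(Y))\le\tfrac34\,d(B)\tag{4.2}$$

*for every active $B$ that is contained in $Y$ or disjoint from $Y$. Then $Y$ is a union of final clusters with probability at least $\exp(-4d(Y)L(r))$.*

PROOF. Call a run *good* if it picks no edge of $\delta(Y)$. In a good run every cluster lies on one side of $Y$. Let $B_1,B_2,\dots$ be the clusters chosen in such a run, and put $u_i=x(\delta(B_i)\cap\delta(Y))/d(B_i)\le3/4$.

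After its merge, a chosen cluster is either inactive for good or at least twice as large. So for each $j$, a node lies in at most one $B_i$ with $2^j\le|B_i|<2^{j+1}$. These clusters have $d(B_i)\ge g(2^j)$, and each edge of $\delta(Y)$ has two ends. Hence $\sum u_i\le2d(Y)L(r)$. Since $1-u\ge\exp(-2u)$ on $[0,3/4]$,

$$\prod_i(1-u_i)\ge\exp(-4d(Y)L(r)).$$

Consider the modified algorithm that picks only edges of $\delta(B)\setminus\delta(Y)$, in proportion to their weights. Its runs are the good runs. The probability of a good run in Algorithm 1 is $\prod(1-u_i)$ times its probability in the modified algorithm. Summing over the good runs proves the lemma. □

## 5. Shrinking the graph to $O(r)$ nodes

Assume (1.4). Put $f(B)=d(B)+\xi(B)$ and $\beta=12\varepsilon/\theta$. Call $A\subseteq V$ *thin* if $f(A)\le\beta|A|$. We shall see that in a sparse shrunk graph the untouched nodes form a thin set. So we want a random set of edges that touches every large thin set. There may be too many thin sets for a union bound, and the next lemma replaces them by a smaller family.

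**Lemma 5.1.** *There is a constant $C\ge2$ such that the following holds with $\lambda=C(\Psi(r)+\log n)/r$. For every $k\ge r$ there is a family $\mathscr F_k$ of at most $\exp(\lambda k/16)$ sets, each with at least $k/4$ nodes, such that every thin set of size $k$ contains a member of $\mathscr F_k$.*

PROOF. Iterating (1.4), we find an integer $c_1\ge2$ with $g(c_1s)/(c_1s)\le(\theta/24)\,g(s)/s$ for all $s$. Thus $g(s)\ge2\beta s$ for $s\le r/c_1$.

Add a new node, joined to each $v\in V$ with weight $\xi(v)$. The cut function of the new graph, on subsets of $V$, is $f$. Declare active the nonempty subsets of $V$ with at most $r/c_1$ nodes. By (3.4) they satisfy

$$f(B)\ge2g(|B|)\ge4\beta|B|.$$

Given a thin set $A$ of size $k$, choose $Y\subseteq V$ minimizing $f(Y)+2\beta|Y\triangle A|$. Comparison with $A$ gives $f(Y)\le\beta k$ and $|Y\triangle A|\le k/2$. Comparison with $Y\triangle B$ gives, in the new graph,

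$$f(B)-2x(\delta(B)\cap\delta(Y))\ge-2\beta|B|.$$

For active $B$ this implies (4.2).

A final cluster inside $Y$ has more than $r/c_1$ nodes. So with probability at least $\exp(-4\beta kL(r))$, the set $Y$ is a union of at most $2c_1k/r$ final clusters. Each outcome has at most $(n+1)^{2c_1k/r}$ such unions inside $V$. Hence, as $A$ varies, the number of different sets $Y$ is at most

$$\exp(4\beta kL(r))\,(n+1)^{2c_1k/r}.\tag{5.2}$$

Next we extract a subset of $A$ from $Y$, using a tree packing as in Karger (2000). By Nash-Williams (1961) and Tutte (1961), a vector $x\ge0$ with $x(\delta(P))\ge|P|-1$ for all $P$ dominates a convex combination of spanning trees. This applies by (2.1). Fix such a combination, with at most $n^2$ trees by Carathéodory's theorem, and fix a depth-first order of $V$ for each tree.

One of the trees has at most $d(A)\le\beta k$ edges in $\delta(A)$. Along its order, membership in $A$ changes at most $2\beta k$ times. Cut $Y$, in this order, into consecutive blocks of $\lceil1/(8\beta)\rceil$ nodes, the last one possibly shorter. There are at most $12\beta k+1$ blocks.

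At most $2\beta k$ blocks meet both $A$ and its complement, and each of them has fewer than $1/(8\beta)$ nodes of $A$. So the union of the blocks contained in $A$ has at least $|A\cap Y|-k/4\ge k/4$ nodes. Put this union in $\mathscr F_k$.

The size of $\mathscr F_k$ is at most (5.2) times $n^2\,2^{12\beta k+1}$. Since $k\ge r$ and $\beta\le\beta L(r)=12\Psi(r)/(\theta r)$, its logarithm is $O(k(\Psi(r)+\log n)/r)$. □

**Algorithm 2.**

*Step 1.* Select each edge $e$ independently with probability $1-\exp(-\lambda x(e))$, and contract the selected edges.

*Step 2.* While there is a dense set, shrink a minimal one. Call the resulting sparse graph $G'$.

**Lemma 5.3.** *With probability at least $\frac12\exp(-2\lambda r)$, the graph $G'$ has a violated partition and at most $32r$ nodes.*

PROOF. Let $P$ be violated, with $r+1$ parts. Then $x(\delta(P))<2r$. So with probability at least $\exp(-2\lambda r)$ no edge of $\delta(P)$ is selected. Condition on this event. By Lemma 3.5, $P$ is then a partition of $G'$.

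Let $k\ge16r$ and $F\in\mathscr F_k$. All degrees are at least 2, so the edges outside $\delta(P)$ that touch $F$ weigh at least $|F|-2r\ge k/8$. The probability that none is selected is at most $\exp(-\lambda k/8)$. Summing over $F$ and $k$ gives at most $n\exp(-\lambda r)\le1/2$. Hence, with conditional probability at least $1/2$, every thin set with at least $16r$ nodes is touched by a selected edge. Assume this.

Let $G'$ have $n'\ge r+1$ nodes, viewed as subsets $W$ of $V$. Since $G'$ is sparse,

$$\sum_W(d(W)-2)\le2\varepsilon n'.\tag{5.4}$$

All terms are nonnegative. By (3.2), those with $|W|\ge2$ are at least $\theta$, so there are at most $2\varepsilon n'/\theta\le n'/2$ of these. Let $A$ be the set of nodes of $G$ that remain alone in $G'$. Then $|A|\ge n'/2$, and

$$f(A)\le\xi(A)+\sum_{|W|\ge2}d(W)\le\frac3\theta\cdot2\varepsilon n'\le\beta|A|.$$

Thus $A$ is thin, and no selected edge touches it. So $|A|<16r$ and $n'\le32r$. □

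## 6. Finding the parts

Suppose that Algorithm 2 has succeeded. In this section $d$, $\xi$ and cardinalities refer to $G'$. Define the *mass* of a set by

$$m(B)=\xi(B)+2\varepsilon|B|.$$

By (5.4), the total mass $M$ is at most $4\varepsilon n'\le128\,g(r)$.

Declare a nonempty set $B$ active if $m(B)<\theta$. Such a set has $|B|<\theta/(2\varepsilon)<r$, and (3.4) gives $d(B)\ge2g(|B|)-\theta\ge g(|B|)$. So §4 applies.

**Algorithm 3.**

*Step 0.* Choose $h$ uniformly from $\{0,\dots,n'\}$. Choose $h$ nodes, the *seeds*, independently and in proportion to their mass.

*Step 1.* For each seed $v$, independently, do the following. Run Algorithm 1 on $G'$. Select each edge $e$ independently with probability $1-\exp(-x(e))$, and merge the clusters joined by selected edges. Let $S_v$ be the resulting set that contains $v$.

*Step 2.* If the sets $S_v$ are disjoint, complete them to a partition with singletons. Output it if it is violated.

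**Lemma 6.1.** *Algorithm 3 outputs a violated partition with probability at least $2^{-O(\Psi(r))}$.*

PROOF. Let $Q$ be a most violated partition of $G'$. Call its parts with at least two nodes *hubs*. Every difference of $\phi$ exceeds 1, so

$$\text{splitting a hub into }k+1\text{ pieces cuts weight at least }k.\tag{6.2}$$

Let $S$ be a hub. Then $x(E(S))\ge|S|-1$. Since $Q$ has at least three parts, (3.2) applies to $S$, and with (3.3) it gives

$$m(S)\ge\xi(S)\ge d(S)-2\ge\theta,\qquad d(S)\le3m(S)/\theta.\tag{6.3}$$

We check (4.2) for $Y=S$. Let $B$ be active, and put $y=x(\delta(B)\cap\delta(S))$.

If $B\subseteq S$, then $B\ne S$ by (6.3). Splitting off the singletons of $B$, we get $x(E(B))+d(B)-y\ge|B|$ from (6.2). By (3.3), $y\le(d(B)+\xi(B))/2$.

If $B$ is disjoint from $S$, let it meet $k$ parts of $Q$. Both $G'$ and $G'/Q$ are sparse, so

$$x(E(B))+y\le(1+\varepsilon)(|B|-k)+(1+\varepsilon)k.$$

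By (3.3), $y\le d(B)/2+\varepsilon|B|$.

In both cases $y\le(d(B)+\theta)/2\le3d(B)/4$. So $S$ is a union of final clusters with probability at least $\exp(-4d(S)L(r))$. The number $k$ of these clusters is at most $m(S)/\theta$, since they are inactive.

Now let each edge $e$ arrive at an exponential time of rate $x(e)$. The selected edges are those that arrive by time 1. No edge of $\delta(S)$ is selected with probability $\exp(-d(S))$. Independently, while the clusters and arrived edges inside $S$ form $j+1$ components, two components merge at rate at least $j$, by (6.2).

The time to connect $S$ is therefore stochastically at most a sum of independent exponentials of rates $1,\dots,k-1$. That sum is distributed as the maximum of $k-1$ independent exponentials of rate 1. It is at most 1 with probability $(1-\exp(-1))^{k-1}\ge\exp(-k)$. Using (6.3), a seed $v\in S$ gives $S_v=S$ with probability at least

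$$\exp\big(-4d(S)L(r)-d(S)-m(S)/\theta\big)\ge\exp\big(-16\,m(S)L(r)/\theta\big).$$

With probability $1/(n'+1)$, $h$ is the number of hubs. Then each hub receives one seed with probability at least $h!\,(\theta/M)^h\ge\exp(-M/\theta)$. Altogether $Q$ is output with probability at least

$$\exp(-17ML(r)/\theta)/(32r+1)\ge2^{-O(\Psi(r))}.\qquad\square$$

PROOF OF THEOREM 1.5(a) AND (b). One trial runs Algorithms 2 and 3, in polynomial time. For the correct $r$, Lemmas 5.3 and 6.1 show that it succeeds with probability at least $2^{-O(\Psi(r)+\log n)}\ge2^{-O(\Psi(n))}$. We make $2^{O(\Psi(n))}$ trials for each $r$ and each graph produced in §3. A trial makes polynomially many random choices, so it suffices to compute their probabilities to $O(\Psi(n))$ bits. This proves (a).

For (b), suppose that $\Psi(n)\le C'\log n$ for $n\ge2$. Since $L(cs)\ge L(s)\ge(1+\lfloor\log s\rfloor)/g(s)$, we have

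$$\frac{g(cs)}{g(s)}\le\frac{C'\log(cs)}{1+\lfloor\log s\rfloor}\le C'(1+\log c).$$

This is at most $c/2$ for large $c$. □

## 7. Lower bounds for $\phi(2)\le2a$

We first scale $\phi$. We want $g(s)=\phi(s+1)-s$ to be increasing, with $g(1)\le1$. We also want an integer $b\ge5$ such that $g(b)\ge1$, $\tau:=8g(b)/b<1/4$, and

$$(2-\tau)\max\{1/2,\,1-j/b\}\ge2g(j)/j\quad\text{for all }j\ge2.\tag{7.1}$$

Start with the scaling $a=1$. Then $g(1)\le1$, $g(2)<2$, and $g(s)/s$ decreases to 0. Choose $j_0\ge2$, and then $b\ge5$, so that

$$g(j_0)<j_0/4,\qquad\tau<1/4,\qquad(2-\tau)(1-j_0/b)>g(2).$$

These inequalities imply (7.1). If $\phi(2)=2a$, then $g(b)\ge1$ and we are done.

If $\phi(2)<2a$, use a slightly larger, rational scaling factor. The three strict inequalities and $g(1)<1$ remain true, and now $g(s)=\Omega(s)$. Increase $b$ until $g(b)\ge1$, which preserves the inequalities. With $\Psi$ defined by (1.3) for this $g$, we have $\Psi(n)=\Omega(n)$.

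In both cases put $\gamma(s)=g(bs)/g(b)$. This function is increasing and strictly concave, with $\gamma(0)=0$ and $\gamma(1)=1$. In particular it is subadditive, and $\gamma(s)\le s$.

A *skeleton* is a graph $H$ with nonnegative edge weights and a root $z$, in which every other node $u$ has a positive integer *size* $\nu(u)$ with $d_H(u)\le4\nu(u)$. A node set $Y\not\ni z$ is *deficient* if $d_H(Y)<\gamma(\nu(Y))$.

**Lemma 7.2.** *From a skeleton of total size $\nu_0$ one can build a graph with $1+b\nu_0$ nodes that has a violated partition if and only if the skeleton has a deficient set.*

PROOF. Keep $z$, and replace every other node $u$ by a set $V_u$ of $b\nu(u)$ nodes. For an edge of weight $w$, spread the weight $2g(b)w$ evenly over all pairs between the two corresponding sets. Each node of $V_u$ receives the same weight, at most $\tau$. Put equal weights on the pairs inside $V_u$ so that its nodes have degree exactly 2.

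If $Y$ is deficient, then $B=\bigcup_{u\in Y}V_u$ has $d(B)<2g(|B|)$. The partition into $V\setminus B$ and the singletons of $B$ weighs $|B|+d(B)/2$, so it is violated.

Suppose that no set is deficient. We claim that every nonempty $B\not\ni z$ satisfies

$$d(B)\ge\max\{2,\,2g(|B|)\}.\tag{7.3}$$

Let $B^*$ be the union of the sets $V_u$ that have more than half of their nodes in $B$. Put $j=|B\triangle B^*|$ and $\mu=(2-\tau)\max\{1/2,1-j/b\}\ge7/8$. The edges of $\delta(B)$ inside the sets $V_u$ weigh at least $\mu j$.

If $B^*=\emptyset$, then $j=|B|$. For $j=1$ we have $d(B)=2\ge2g(1)$. For $j\ge2$ we have $\mu j\ge2$, since $b\ge5$, and $\mu j\ge2g(j)$ by (7.1).

If $B^*\ne\emptyset$, then

$$d(B)\ge d(B^*)+(\mu-\tau)j\ge2g(|B^*|)+2jg(b)/b\ge2g(|B^*|+j).$$

The last step holds because the differences of $g$ beyond $b$ are at most $g(b)/b$. Since $|B^*|+j\ge\max\{b,|B|\}$, (7.3) follows.

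Finally consider a partition with parts $S\ni z$ and $B_1,\dots,B_k$. By (7.3), its weight is at least $k+g(|V\setminus S|)\ge k+g(k)=\phi(k+1)$. □

**Lemma 7.4.** *There is a constant $c_0>0$ such that, for every $n$, the stable set problem on at most $c_0\Psi(n)-\log n$ nodes reduces, in time polynomial in $n$, to the separation problem on at most $n$ nodes.*

PROOF. We may assume that $g$ is unbounded and $n$ is large, since otherwise a small $c_0$ makes the claim empty. We build a series-parallel graph whose minimum cuts between two terminals carry many free binary digits. Then we perturb its weights to encode the instance.

*The graph.* For $i\ge1$, let $s_i$ be the least power of two with $\gamma(s_i)>2^i$. Put $\ell_i=s_i/2^i$ and $\ell_0=1$. Since $\gamma(s)\le s$, we have $\ell_i\ge2$ for $i\ge1$. Since $\gamma(s_{i+1}/2)\ge\gamma(s_{i+1})/2>2^i$, each $\ell_i$ divides $\ell_{i+1}$. Let $h\ge1$ be the largest index with $2bs_h\le n$.

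Take $2^h$ paths, numbered $q=0,\dots,2^h-1$. Each has positions $0,\dots,\ell_h$ and edges of weight 1. An *$i$-group* consists of the $2^i$ paths with a given value of $\lfloor q/2^i\rfloor$. The *level* of a position $j$ is the largest $i\le h$ such that $\ell_i$ divides $j$. At each position of level $i$, identify the points of each $i$-group.

Position 0 becomes the root $z$. Position $\ell_h$ becomes one node $t$, to which we give size $s_h$. The other nodes are *inner*, and an inner node of level $i$ has size $2^i$. The inner nodes have total size $T=2^h(\ell_h-1)<s_h$. So Lemma 7.2 will produce at most $2bs_h\le n$ nodes.

Put $K=s_h+T/2$, and

$$\rho=\frac{\gamma(K+1)-\gamma(K-1)}2,\qquad\kappa=\gamma(K)-\frac{\gamma(K+1)+\gamma(K-1)}2.$$

Both numbers lie in $(0,1]$. The line $\Lambda(s)=\gamma(K)+\rho(s-K)$ satisfies $\Lambda(s)\ge\gamma(s)+\kappa$ for all nonnegative integers $s\ne K$. Join $z$ to each inner node $u$ with weight $\rho\nu(u)$. Join $z$ to $t$ with weight $\Lambda(s_h)-2^h$, which exceeds $\kappa$.

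*Sets without $t$.* Let $Y$ consist of inner nodes. Consider a component of $Y$ with respect to the path edges, and let $i<h$ be its highest level. It lies in one $i$-group, strictly between consecutive multiples of $\ell_{i+1}$. So its size is less than $2^i\ell_{i+1}=s_{i+1}/2$. It meets $2^i$ paths, so the number of path edges leaving it is at least $2^{i+1}\ge\gamma(s_{i+1}/2)$. By subadditivity, $Y$ is not deficient.

*Sets with $t$.* If $t\in Y$ and $z\notin Y$, then

$$d_H(Y)=\Lambda(\nu(Y))+(\text{number of path edges in }\delta(Y))-2^h.$$

Call $Y$ *tight* if it cuts each path exactly once and $\nu(Y)=K$. Tight sets have $d_H(Y)=\gamma(\nu(Y))$. All other sets with $t$ have $d_H(Y)\ge\gamma(\nu(Y))+\kappa$.

Suppose that path $q$ is cut between positions $y_q$ and $y_q+1$. These choices define a node set exactly when, for each $i$, the number $\lfloor y_q/\ell_i\rfloor$ is constant on every $i$-group. Equivalently, the binary digits of $y_q$ in places $\log\ell_i,\dots,\log\ell_{i+1}-1$ are common to each $i$-group, and are otherwise free. The number of free digits on the first $2^{h-1}$ paths is

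$$N=\sum_{i=0}^{h-1}2^{h-1-i}\log\frac{\ell_{i+1}}{\ell_i}\ \ge\ 2^{h-1}\sum_{i=1}^h2^{-i}\log\ell_i.\tag{7.5}$$

Every assignment of these $N$ digits occurs in a tight set. Indeed, taking the complementary digits on the other $2^{h-1}$ paths gives $\sum y_q=T/2$, and hence $\nu(Y)=K$.

*The perturbation.* Let $J$ be a graph with at most $N$ nodes, and let $k$ be an integer. Assign a different free digit $\zeta_v$ to each node $v$ of $J$. Then $J$ has a stable set of size $k$ if and only if

$$\pi=k-\frac12-\sum_v\zeta_v+\sum_{vv'\in E(J)}\zeta_v\zeta_{v'}$$

is negative for some tight set.

Let $\chi$ be the incidence vector of a tight set. The indicator of $y_q=j$ is the difference of two coordinates of $\chi$, so $\pi$ is a quadratic polynomial in $\chi$. We have

$$1=|\chi_t-\chi_z|,\qquad\chi_u=|\chi_u-\chi_z|,\qquad2\chi_u\chi_v=\chi_u+\chi_v-|\chi_u-\chi_v|.$$

So on tight sets $\pi=\sum w_{uv}|\chi_u-\chi_v|$, with rational coefficients $w_{uv}$ indexed by pairs of nodes.

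Put $\nu(z)=1$ for the moment. The sum $\sum\nu(u)\nu(v)|\chi_u-\chi_v|$ is the same for all tight sets. Add a large multiple of $\nu(u)\nu(v)$ to each $w_{uv}$, and subtract the resulting constant from $w_{zt}$. Now only $w_{zt}$ can be negative. Scale $w$ by a positive number so that $\sum|w_{uv}|<\kappa$, and add $w$ to the weights of $H$.

All weights are nonnegative. An inner node has degree at most $(2+\rho)\nu(u)+\kappa\le4\nu(u)$. The node $t$ has degree at most $\Lambda(s_h)+\kappa\le K+1\le4s_h$. So $H$ is a skeleton.

Cuts of sets without $t$ have not decreased, and the other cuts have changed by less than $\kappa$. Hence the deficient sets are exactly the tight sets with $\pi<0$. Lemma 7.2 completes the reduction, and every step takes time polynomial in $n$.

*The number of digits.* It remains to show that $\Psi(n)=O(N+\log n)$. Since $n<2bs_{h+1}$,

$$g(n)\le4g(b)\,\gamma(s_{h+1}/2)=O(2^h).$$

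Also $g(s)\ge\gamma(s)g(b)/b$, so $L(n)=O\big(\sum_{j\le\log n}1/\gamma(2^j)\big)$. Put $s_0=1$. For $1\le i\le h$, at most $\log s_i=i+\log\ell_i$ terms of this sum have $s_{i-1}\le2^j<s_i$, and each is at most $2^{1-i}$. Every remaining term is at most $2^{-h}$. Since $\sum i2^{-i}\le2$ and $\log\ell_1\ge1$,

$$L(n)=O\Big(\sum_{i=1}^h2^{-i}\log\ell_i+2^{-h}\log n\Big).$$

Multiplying by $g(n)$ and using (7.5) gives the bound. □

PROOF OF THE LOWER BOUNDS. If $\phi(2)<2a$, then $\Psi(n)=\Omega(n)$. So Lemma 7.4 reduces the stable set problem on $N$ nodes, in polynomial time, to separation on $O(N)$ nodes. This completes the proof of Theorem 1.2.

For Theorem 1.5(c), given $N$, take the least $n$ with $c_0\Psi(n)-\log n\ge N$. We have $\Psi(n)\le4\Psi(n-1)$ and $\Psi(n)/\log n\to\infty$. Hence $\Psi(n)=O(N)$ and $n=2^{o(N)}$. A $2^{o(\Psi(n))}$ separation algorithm would then solve the stable set problem in time $2^{o(N)}$. □

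If $\Psi(n)/\log n$ is merely unbounded, Lemma 7.4 turns a polynomial separation algorithm into a stable set algorithm that takes time $2^{o(N)}$ along an infinite sequence of sizes $N$. Under the stronger hypothesis that this too is impossible, $\Psi(n)=O(\log n)$ is necessary and sufficient for randomized polynomial separation in the boundary case.

## 8. Related problems

Let $\phi$ be strictly concave with $a>0$, and consider the ratio problem

$$\text{minimize}\quad x(\delta(P))/\phi(|P|)\quad\text{over }|P|\ge2.$$

For the linear denominator $|P|-1$ this would be the strength of Cunningham (1985). The minimum is less than $\sigma>0$ exactly when $x/\sigma$ has a violated partition. It is a rational number of polynomial length, so it can be found by binary search. Thus the bounds of Theorems 1.2 and 1.5 hold for the ratio problem too.

Next let $g$ be as in Theorem 1.5. Suppose that every node except a root $z$ has weighted degree 2. The arguments in the proof of Lemma 7.2 show that (1.1) is then equivalent to the isoperimetric inequality

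$$d(B)\ge2g(|B|)\quad\text{for all }B\subseteq V\setminus\{z\}.$$

The hard instances of §7 have this form, so Theorem 1.5 also applies to testing this inequality. In particular, $d(B)\ge2H_{|B|}$ can be tested in randomized time $n^{O(\log\log n)}$, and under ETH not in time $n^{o(\log\log n)}$.

We do not know whether Theorem 1.5(a) can be derandomized, or whether it holds without (1.4). We have also not classified concave functions with linear pieces, since §7 uses strict concavity both in (7.1) and to obtain $\kappa>0$.
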